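# Confidence Regions, Regularization and Unknown Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much is lost in nonparametric regression by not knowing the error distribution. There are $n$ observations on a regular grid in $[0,1]^d$, and the errors are i.i.d. with an arbitrary centred sub-Gaussian law $P$ of parameter at most one. The regression function has bounded total variation ($\beta=1$) or bounded fractional variation of order $0<\beta<1$, and the loss is the mean absolute error. We construct a confidence region which is honest and non-asymptotic for all functions and all such $P$. If $\beta\le d/2$, its member of least variation attains, for all $P$ simultaneously, the minimax risk for known $P$, up to a factor $O((\log n)^2)$ and a discretization term $n^{-\beta/d}$. No density, symmetry or shape is required of $P$. In the remaining case, $d=1$ and $\beta>1/2$, every procedure loses a power of $n$ for some $P$. The construction is not computationally efficient.

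## 1. Introduction

In nonparametric regression a function is regarded as an adequate description of the data if its residuals could pass for noise. Davies, Kovac and Meise (2009) turn this into a general method. They form one confidence region, valid for all regression functions, and select its simplest member. Their theory is for Gaussian errors. For other errors they point to regions based on signs, which gain robustness and give up sensitivity. We investigate whether sensitivity has to be given up.

Our model is
$$Y(x)=f(x)+\varepsilon(x),\qquad x\in G=\{1,\dots,m\}^d,\tag{1}$$
where $m\ge2$ is a power of two, $n=m^d$, and $x$ stands for the design point $x/m$. The errors are i.i.d. with a law in
$$\mathcal P=\Big\{P:\int e^{\lambda u}P(du)\le e^{\lambda^2/2}\ \text{ for all }\lambda\in\mathbb R\Big\}.$$
This class contains the standard normal law and every centred law on $[-1,1]$, including discrete and singular ones.

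For $I\subset G$ put
$$D_k(g,I)=\sum_{j=1}^d\ \sum_{x,\,x+ke_j\in I}|g(x+ke_j)-g(x)|,$$
where $e_j$ is the $j$th unit vector. We fix $0<\beta\le1$ and measure roughness by
$$J(g)=\frac1n\sum_k\Big(\frac mk\Big)^{\beta}D_k(g,G).\tag{2}$$
If $\beta=1$ the sum consists of the term $k=1$, and $J$ is the total variation. If $\beta<1$ it runs over $k=1,2,4,\dots$, and $J$ is a discrete version of the $W^{\beta,1}$ seminorm. The loss is $\|g\|=n^{-1}\sum_x|g(x)|$. A statistician who is told $P$ and a bound $L$ on the roughness can attain the risk
$$R_n(P,L)=\inf_{\hat f}\ \sup_{J(f)\le L}\mathbb E_{f,P}\|\hat f-f\|.\tag{3}$$
The rate of convergence of $R_n(P,L)$ depends on $P$.

We show that a single procedure can attain $R_n(P,L)+n^{-\beta/d}$ up to logarithmic factors for all $P\in\mathcal P$ if and only if $\beta\le d/2$. When this is possible it is done by minimizing $J$ over a universal confidence region. For total variation, knowledge of the noise is in this sense dispensable in two or more dimensions, but not on the unit interval.

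Section 2 reviews earlier work and defines the region. Section 3 treats regularization within it, and Section 4 gives the impossibility result. The central argument is in Section 3.2 and the other proofs are in the Appendix. The constants $c,C>0$ may depend on $\beta$, $d$ and $L$, but never on $n$, $f$ or $P$.

## 2. The confidence region $\mathcal A_n$

### 2.1 Confidence regions and unknown noise

Regularization under multiscale inequalities for the residuals goes back to Nemirovski (1985) and Davies and Kovac (2001). For total variation in several dimensions see del Álamo, Li and Munk (2021). These methods aim at the Gaussian rates. Sign-based regions (Dümbgen and Johns, 2004) are valid for very general errors but use only one feature of their law.

Adaptation to an unknown error law was posed by Stein (1956) and achieved in regular parametric models by Stone (1975) and Bickel (1982). For nonparametric regression we mention Linton and Xiao (2007) and Young, Shah and Samworth (2026). They estimate a score function, and the gain is in the asymptotic variance. Jirak, Meister and Reiß (2014) adapt the rate itself, for one-sided errors with power behaviour at the end point. Baraud, Birgé and Sart (2017) obtain Hellinger risk bounds when the error density belongs to a model. For a single location parameter Compton and Valiant (2025) give positive and negative results under shape restrictions on the density. We know of no earlier comparison with the exact benchmark (3) which is free of structural assumptions on $P$.

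Our construction belongs to the testing tradition of Le Cam (1973) and Birgé (1983). Write $\operatorname{dist}$ for the total variation distance $\sup_E|\mu(E)-\mu'(E)|$. Between sets of laws it denotes the infimum, and between random vectors it refers to their laws. We use the following theorem of Le Cam (see Kraft, 1955). If $\mathcal M_0$ and $\mathcal M_1$ are convex sets of laws dominated by one $\sigma$-finite measure, then there is a measurable $\zeta$ with values in $[0,1]$ such that
$$\inf_{\mu\in\mathcal M_1}\int\zeta\,d\mu-\sup_{\mu\in\mathcal M_0}\int\zeta\,d\mu=\operatorname{dist}(\mathcal M_0,\mathcal M_1).\tag{4}$$

### 2.2 Definition of $\mathcal A_n$

Put $T=2\sqrt{\log n}$. For data $y$ we start from the multiresolution region
$$\mathcal A_n^0=\Big\{g:\Big|\sum_{x\in I}(y(x)-g(x))\Big|\le T\sqrt{|I|}\ \text{ for all dyadic cubes }I\subset G\Big\}.$$
Single points count as dyadic cubes. We add conditions which compare candidate error laws with one another.

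Let $r$ be the smallest power of $2^d$ with $r\ge500\log n$. A *resolution* is a pair $(b,\Delta)$ of integer powers of two with
$$1\le b\le mr^{-1/d},\qquad 1/n\le\Delta\le T.$$
If a resolution exists then $n\ge r$, so that $n>4000$. Fix a resolution. Dyadic cubes of side $b$ are called *blocks* and have $N=b^d$ points. Dyadic cubes of side $br^{1/d}$ are called *cells* and consist of $r$ blocks. We identify the blocks with each other by translation. For a function $v$ on a block $B$ or a cell $S$ define the norms
$$\nu(v)=\frac1N\Big(\sum_{x\in B}|v(x)|+\sum_k\Big(\frac bk\Big)^\beta D_k(v,B)\Big),\qquad \nu_S(v)=\frac1r\sum_{B\subset S}\nu(v|_B),$$
with $k$ as in (2). A constant $a$ has norm $|a|$.

Put $\delta=\Delta b^{-\beta}$ and $P^\delta=P*N(0,\delta^2)$.

**Lemma 1.** *There is a finite set $\mathcal Q\subset\mathcal P$ such that every $P\in\mathcal P$ has a representative $Q_P\in\mathcal Q$ with $\operatorname{dist}(P^\delta,Q_P^\delta)\le1/(100n)$, and*
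$$K:=\Big\lceil\frac{\log|\mathcal Q|}{\log n}\Big\rceil\le C\,\frac{b^\beta}{\Delta}(\log n)^{3/2}.\tag{5}$$

For $Q\in\mathcal Q$ and $s\in\mathbb R$ let $\mathcal M(Q,s)$ be the set of laws on $\mathbb R^B$ of $Z+V+s$. Here $Z$ has i.i.d. coordinates with law $Q^\delta$, and $V$ is any random vector independent of $Z$ with $\nu(V)\le100\Delta$. This set is convex and dominated by Lebesgue measure.

A *shift* is a number $s\in\Delta\mathbb Z$ with $|s|\le3T$. It *separates* $(Q,Q')$ if
$$\operatorname{dist}\big(\mathcal M(Q,0),\mathcal M(Q',s)\big)\ge1/4.$$
In that case (4) gives, after subtraction of a constant, a function $\zeta$ with values in an interval of length one. Its mean is at most $-1/8$ on $\mathcal M(Q,0)$ and at least $1/8$ on $\mathcal M(Q',s)$. With $U$ standard normal in $\mathbb R^B$ put
$$w_S(y;Q,Q',s)=\frac1r\sum_{B\subset S}\mathbb E_U\,\zeta(y|_B+\delta U).\tag{6}$$

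We say that $Q'$ *refutes* $(g,Q)$ on the cell $S$ if there are a level $a\in\Delta\mathbb Z$ and a shift $s$ separating $(Q,Q')$ such that
$$\nu_S(g-a)<\Delta\quad\text{and}\quad w_S(y-a;Q,Q',s)>0.$$

The region $\mathcal A_n$ consists of those $g\in\mathcal A_n^0$ with the following property: *at each resolution there is a $Q\in\mathcal Q$ such that no $Q'\in\mathcal Q$ refutes $(g,Q)$ on more than $K$ cells.*

The region depends on $\beta$ but not on $P$ or $L$. It is compact, because $\mathcal A_n^0$ is compact and refutation is an open condition on $g$.

**Theorem 1.** *For every $n$, every $f:G\to\mathbb R$ and every $P\in\mathcal P$,*
$$\mathbb P_{f,P}(f\in\mathcal A_n)\ge1-5/n.$$

## 3. Regularization by variation

### 3.1 Rates of convergence

Let $\Pi_b$ denote averaging over the dyadic cubes of side $b$.

**Lemma 2.** *There is a constant $c_1=c_1(\beta,d)\ge1$ such that, for every dyadic $b\le m$ and every dyadic cube $B$ of side $b$,*
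$$\|g-\Pi_bg\|\le(b/m)^\beta J(g),\tag{7}$$
$$J(v1_B)\le c_1\frac Nn\Big(\frac mb\Big)^\beta\nu(v),\tag{8}$$
$$\mathbb E\,\nu(U)\le c_1b^\beta.\tag{9}$$

By (7) the risk of $\Pi_bY$ is at most $L(b/m)^\beta+b^{-d/2}$. Hence the Gaussian rate is always available:
$$R_n(P,L)\le Cn^{-\beta/(2\beta+d)}.\tag{10}$$

Some laws allow much more. Suppose that $P(\{0\})\ge3/4$, and take medians over cubes whose size is a large multiple of $\log n$. Except with probability $n^{-2}$, at least 70% of the errors in a given cube vanish. At least 90% of the values of $f$ on the cube are within ten mean absolute deviations of their mean, and then so is the median. This gives $R_n(P,L)\le C(\log n/n)^{\beta/d}$. For general $P$ we have no formula for $R_n(P,L)$, and none will be needed.

Let $f_n^*$ be a measurably chosen minimizer of $J$ over $\mathcal A_n$, with $f_n^*=Y$ if the region is empty.

**Theorem 2.** *Let $0<\beta\le\min(1,d/2)$ and $L>0$. Put $\lambda_n=(\log n)^{\beta/d}$ if $\beta<d/2$, and $\lambda_n=(\log n)^2$ if $\beta=d/2$. For every $P\in\mathcal P$ and every $f$ with $J(f)\le L$, with probability at least $1-5/n$ we have $f\in\mathcal A_n$ and*
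$$\sup\{\|g-f\|:g\in\mathcal A_n,\ J(g)\le L\}\le C\lambda_n\big(R_n(P,L)+n^{-\beta/d}\big).\tag{11}$$
*On this event $J(f_n^*)\le J(f)$. Moreover, for all $P\in\mathcal P$,*
$$\sup_{J(f)\le L}\mathbb E_{f,P}\|f_n^*-f\|\le C\lambda_n\big(R_n(P,L)+n^{-\beta/d}\big).\tag{12}$$

The term $n^{-\beta/d}=m^{-\beta}$ is the order of the average change which the class permits between neighbouring design points.

Once $L$ is specified, (11) gives a confidence set which is honest over all of $\mathcal P$ and whose diameter adapts to $P$. The estimator $f_n^*$ does not require $L$.

### 3.2 Two error laws can be confused at only one shift

The difficulty is that the errors are never observed. The fine variation of $f$ cannot be estimated, and it may disguise one error law as another. We therefore make no attempt to identify $P$. We show that a wrong law can imitate $P$ only at essentially one shift, which is the same on all cells. A wrong law then displaces the fit by a constant, and the mean of the residuals detects this.

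Fix a resolution and write
$$\eta=L(b/m)^\beta,\qquad W=n/N,\qquad R=R_n(P,L).$$
The first lemma turns a small minimax risk into a statement about one block.

**Lemma 3.** *Suppose that $\eta\ge320c_1R$ and $\eta\le|s|\le\eta W/(2c_1)$. Let $\varepsilon$ have law $P^{\otimes B}$. Let $V,V'$ be independent of $\varepsilon$ and satisfy $\nu(V),\nu(V')\le|s|/4$. Then*
$$\operatorname{dist}(\varepsilon+V,\ \varepsilon+V'+s)\ge0.9.$$

*Proof.* Call the distance $t$ and put $k=\lfloor\eta W/(2c_1|s|)\rfloor$. Then $1\le k\le W$ and $k\ge\eta W/(4c_1|s|)$.

On each of $k$ blocks, independently, toss a fair coin and let $f$ be a copy of $V$ or of $V'+s$ accordingly. Put $f=0$ elsewhere. By (8),
$$J(f)\le kc_1\frac{L}{W\eta}\,2|s|\le L.$$

Given an estimator $\hat f$, guess each coin according to whether the block mean of $\hat f$ is nearer to $0$ or to $s$. The data outside a block are independent of its coin and its data, so each guess is wrong with probability at least $(1-t)/2$. A wrong guess implies a mean absolute error of at least $|s|/4$ on the block. Therefore
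$$R\ge\frac kW\cdot\frac{|s|}4\cdot\frac{1-t}2\ge\frac{\eta(1-t)}{32c_1},$$
and $1-t\le0.1$. ∎

**Lemma 4.** *Suppose that $\Delta\ge\eta\ge320c_1R$ and $\eta W\ge12c_1T$. Let $Q\in\mathcal Q$ be arbitrary. If neither of the shifts $s_1,s_2$ separates $(Q,Q_P)$, then $|s_1-s_2|<1200c_1\Delta$.*

*Proof.* Let $Z$ and $Z'$ have i.i.d. coordinates with laws $Q^\delta$ and $Q_P^\delta$. By assumption there are $V_1,V_1',V_2,V_2'$, all of norm at most $100\Delta$, with
$$\operatorname{dist}(Z+V_i,\ Z'+V_i'+s_i)<1/4,\qquad i=1,2.$$
We may take all these vectors to be independent. Add $V_2$ to both vectors of the first pair and $V_1$ to both vectors of the second. This does not increase the distances, and both pairs now contain $Z+V_1+V_2$. The triangle inequality eliminates $Q$:
$$\operatorname{dist}(Z'+V_1'+V_2+s_1,\ Z'+V_2'+V_1+s_2)<1/2.$$

Replace $Z'$ by $\varepsilon+\delta U$, and then condition $U$ on $\nu(\delta U)\le100c_1\Delta$. By Lemma 1, (9) and Markov's inequality, each of these two steps changes each law by at most $0.01$. With
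$$V=\delta U+V_1'+V_2,\qquad V'=\delta U+V_2'+V_1,\qquad s=s_2-s_1$$
we obtain $\operatorname{dist}(\varepsilon+V,\varepsilon+V'+s)<0.54$ and $\nu(V),\nu(V')\le300c_1\Delta$. Also $|s|\le6T\le\eta W/(2c_1)$. If $|s|\ge1200c_1\Delta$, this contradicts Lemma 3. ∎

It remains to pay for the search over $\mathcal Q$. At the accuracy which matters, an error law has about $m^\beta=n^{\beta/d}$ parameters. By (10) the number of blocks is at least of order $n^{d/(2\beta+d)}$. The second exponent is at least as large as the first exactly when $\beta\le d/2$. Section 5.2 carries out this calculation.

## 4. The unit interval

As $\beta\le1$, the only case left open by Theorem 2 is $d=1$, $\beta>1/2$. It includes total variation on the unit interval.

**Theorem 3.** *Let $d=1$, $1/2<\beta\le1$ and $L>0$. Put*
$$\rho=n^{-\beta/(2\beta+1)},\qquad\gamma=\frac1{1000}\Big(\beta-\frac1{2\beta+1}\Big)>0.$$
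*For all large $n$ there is a finite family $\mathcal P_n\subset\mathcal P$ such that*
$$R_n(P,L)\le C\rho\,n^{-\gamma}\quad\text{for every }P\in\mathcal P_n,\tag{13}$$
*whereas every estimator $\hat f$ satisfies*
$$\max_{P\in\mathcal P_n}\ \sup_{J(f)\le L}\mathbb P_{f,P}\big(\|\hat f-f\|\ge c\rho\big)\ge1/6.\tag{14}$$

Each law in the family permits a polynomial improvement on the Gaussian rate if it is known. Knowing the family permits none.

The densities consist of a fixed background and many weak oscillations, whose amplitudes are modulated according to a long key. Someone who has the key can read the level of $f$ from pairs of neighbouring observations. Small random steps in $f$ hide the phases of the oscillations so well that the whole sample does not reveal the key.

Two ideas here are borrowed. The use of shift-invariant moments comes from multi-reference alignment (Perry et al., 2019). The random steps on all scales follow the unpredictable paths of Häggström and Mossel (1998), which Arias-Castro et al. (2008) used for lower bounds.

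Since $n^{-\beta}\le\rho n^{-\gamma}$, Theorems 2 and 3 combine as follows.

**Corollary.** *Let $d\ge1$, $0<\beta\le1$ and $L>0$. There exist estimators $\hat f_n$ and a constant $C$ with*
$$\sup_{J(f)\le L}\mathbb E_{f,P}\|\hat f_n-f\|\le(\log n)^C\big(R_n(P,L)+n^{-\beta/d}\big)$$
*for all large $n$ and all $P\in\mathcal P$ if and only if $\beta\le d/2$.*

We do not claim that $\lambda_n$ or $\gamma$ is best possible. The proof of Theorem 2 uses the fact that the class permits jumps between blocks, and it tolerates a few exceptional cells. It does not cover the benchmark for Hölder balls, smoothness $\beta>1$, or the supremum norm.

## 5. Appendix

### 5.1 Proofs of Section 2

#### 5.1.1 Proof of Lemma 1

We match local moments, in the manner of Ghosal and van der Vaart (2001). Cover $[-T,T]$ by $M\le3T/\delta$ disjoint intervals $I_l$ of length $\delta$ with centres $u_l$. Put $k=\lceil2\log_2n\rceil$ and
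$$\mu_{lj}=\int_{I_l}\Big(\frac{u-u_l}\delta\Big)^jP(du)\in[-1,1],\qquad0\le j<k.$$
The standard normal density $\phi$ satisfies $\int|\phi^{(j)}|\le\sqrt{j!}$, and $P(|u|>T)\le2n^{-2}$. By Taylor's formula the density of $P^\delta$ is within $2n^{-2}+2^{-k}\le3n^{-2}$ in $L^1$ of
$$\sum_{l,j}\mu_{lj}\frac{(-1)^j}{j!\,\delta}\,\phi^{(j)}\Big(\frac{\cdot-u_l}\delta\Big).$$
If the $\mu_{lj}$ of two laws agree to within $n^{-2}/(Mk)$, their smoothed versions are therefore at distance at most $3.5n^{-2}\le1/(100n)$.

Divide $[-1,1]^{Mk}$ into boxes of this side and choose one law from each occupied box. As $\delta\ge n^{-2}$, we get $\log|\mathcal Q|\le CM(\log n)^2$, which gives (5). ∎

#### 5.1.2 Proof of Theorem 1

We prove a little more, for later use. Say that $Q$ *escapes* on the cell $S$ if there are a level $a'\in\Delta\mathbb Z$ and a shift $s$ separating $(Q,Q_P)$ such that
$$\nu_S(f-a')<\Delta\quad\text{and}\quad w_S(Y-a'+s;Q,Q_P,s)\le0.$$
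Let $\mathcal E$ be the event that $f\in\mathcal A_n^0$ and that, at every resolution,

* no $Q'\in\mathcal Q$ refutes $(f,Q_P)$ on more than $K$ cells, and
* no $Q\in\mathcal Q$ escapes on more than $K$ cells.

On $\mathcal E$ we have $f\in\mathcal A_n$. We show that $\mathbb P(\mathcal E)\ge1-5/n$.

There are at most $2n$ dyadic cubes, so $\mathbb P(f\notin\mathcal A_n^0)\le4ne^{-T^2/2}=4/n$.

Fix a resolution, a law $Q'$, a cell $S$, a level $a$ with $\nu_S(f-a)<\Delta$, and a shift $s$ separating $(Q_P,Q')$. At least 99% of the blocks of $S$ satisfy $\nu(f|_B-a)\le100\Delta$. On these the law of $Y|_B-a+\delta U$ is within $N/(100n)\le0.01$ of $\mathcal M(Q_P,0)$. Hence
$$\mathbb E\,w_S(Y-a;Q_P,Q',s)\le-1/8+0.02<-0.1.$$
By Hoeffding's inequality $w_S>0$ has probability at most $e^{-r/50}\le n^{-10}$.

There are at most two such levels and at most $6Tn+1$ shifts. So $Q'$ refutes $(f,Q_P)$ on $S$ with probability at most $n^{-8}$. The cells are independent and number at most $n$, so this happens on more than $K$ cells with probability at most $n^{-7(K+1)}$. Summing over the at most $n^K$ laws $Q'$ gives at most $n^{-7}$.

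Escapes are treated in the same way, since $Y-a'+s=\varepsilon+(f-a')+s$ and $\zeta$ has mean at least $1/8$ on $\mathcal M(Q_P,s)$. There are fewer than $n^2$ resolutions, and $2n^{-5}\le1/n$. ∎

### 5.2 Proofs of Section 3

#### 5.2.1 Proof of Lemma 2

Let $A_j$ average the value at $x$ with the value at its partner $x\pm ke_j$ in the same dyadic cube of side $2k$. The $A_j$ and $\Pi_k$ are commuting contractions for $\|\cdot\|$, and $\Pi_{2k}=A_1\cdots A_d\Pi_k$. Thus
$$n\|\Pi_kg-\Pi_{2k}g\|\le n\sum_j\|g-A_jg\|\le D_k(g,G).$$
Summing over dyadic $k<b$ gives (7). For $\beta=1$ we use $D_k\le kD_1$ in this sum.

For (8) we must bound the differences which cross the boundary of $B$. Consider one line $v_1,\dots,v_b$ of $B$ and put
$$a_k=\sum_{i\le\min(k,b)}|v_i|,\qquad d_k=\sum_{i\le b-k}|v_{i+k}-v_i|.$$
The differences at lag $k$ across the left end of the line total at most $a_k$.

If $\beta=1$, we use $a_1\le a_b/b+d_1$. If $\beta<1$, we use $2a_k\le a_{2k}+d_k$ for dyadic $k<b$, which gives
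$$(1-2^{\beta-1})\sum_{k\le b}k^{-\beta}a_k\le b^{-\beta}a_b+\frac12\sum_{k<b}k^{-\beta}d_k.$$
The lags $k>b$ contribute at most $Cb^{-\beta}a_b$. Adding over both ends of all lines yields
$$\sum_kk^{-\beta}D_k(v1_B,G)\le c_1Nb^{-\beta}\nu(v),$$
which is (8). Finally, (9) follows from $\mathbb E D_k(U,B)\le2dN$. ∎

#### 5.2.2 Proof of Theorem 2

We work on $\mathcal E$ and take $g\in\mathcal A_n$ with $J(g)\le L$. Both $f$ and $g$ lie in $\mathcal A_n^0$, so $|f-g|\le2T$ everywhere. We may therefore assume that $n$ is large.

*Choice of the blocks.* Let $b\ge1$ be the smallest power of two with $\eta=L(b/m)^\beta\ge320c_1R$. By (10),
$$\eta\le C(R+n^{-\beta/d})\le Cn^{-\beta/(2\beta+d)},\qquad W=(L/\eta)^{d/\beta}\ge cn^{d/(2\beta+d)}.\tag{15}$$
Consider the condition
$$W\ge m^\beta(\log n)^{7/2}.\tag{16}$$
If $\beta<d/2$, it holds for large $n$ because $d/(2\beta+d)>1/2>\beta/d$.

Suppose that $\beta=d/2$ and (16) fails. Then $\eta\ge cn^{-1/4}(\log n)^{-7/4}$. By (7) and the inequalities defining $\mathcal A_n^0$,
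$$\|f-g\|\le\min_{k\text{ dyadic}}\big\{2L(k/m)^\beta+2Tk^{-d/2}\big\}\le C\Big(\frac{\log n}n\Big)^{1/4}\le C(\log n)^2\eta,$$
and (11) follows from (15).

From now on assume (16). For large $n$ it implies $W\ge r$ and $\eta W\ge L(\log n)^{7/2}\ge12c_1T$. Also $1/n\le\eta\le T/2$. Hence $(b,\Delta)$ is a resolution to which Lemma 4 applies, for every dyadic $\Delta\in[\eta,T]$.

*One resolution.* For a cell $S$ let $\bar f_S$ and $\bar g_S$ be the means, and put
$$d_S=\bar f_S-\bar g_S,\qquad\omega_S=\nu_S(f-\bar f_S)+\nu_S(g-\bar g_S).$$
Write $\operatorname{av}$ for the average over cells. By (7) and $\sum_BD_k(\cdot,B)\le D_k(\cdot,G)$,
$$\operatorname{av}\omega_S\le2(r^{\beta/d}+1)\eta.\tag{17}$$

Fix $\Delta$ and let $Q$ be the law attached to $g$ at this resolution by the definition of $\mathcal A_n$. Discard the cells on which $Q_P$ refutes $(g,Q)$ and those on which $Q$ escapes. There are at most $2K$ of them.

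Let $S$ be a remaining cell with $\omega_S<\Delta/2$. Let $a$ and $a'$ be the points of $\Delta\mathbb Z$ nearest to $\bar g_S$ and $\bar f_S$. Then $\nu_S(g-a)<\Delta$ and $\nu_S(f-a')<\Delta$. Moreover $s=a'-a$ satisfies $|s-d_S|\le\Delta$, so it is a shift.

This shift does not separate $(Q,Q_P)$. Otherwise $w_S(Y-a;Q,Q_P,s)$ would be defined, a positive value would be a refutation, and any other value would be an escape. By Lemma 4, the values $d_S$ of all such cells lie in one interval of length $c_2\Delta$, where $c_2=1200c_1+2$. The proportion of the other cells is at most
$$p_\Delta=\operatorname{av}1\{\omega_S\ge\Delta/2\}+2Kr/W.$$

*Summation.* The proportion of pairs of cells with $|d_S-d_{S'}|>c_2\Delta$ is at most $2p_\Delta$, and always $|d_S-d_{S'}|\le4T$. We sum over the $O(\log n)$ dyadic $\Delta\in[\eta,T]$ and use (5), (16) and (17):
$$\operatorname{av}\big|d_S-\operatorname{av}d_{S'}\big|\le C\eta+C\sum_\Delta\Delta p_\Delta\le C\eta+C\operatorname{av}\omega_S+C\frac{b^\beta(\log n)^{7/2}}W\le C(\log n)^{\beta/d}\eta.$$
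The inequality for $I=G$ in $\mathcal A_n^0$ gives $|\operatorname{av}d_S|\le2T/\sqrt n\le C\lambda_nn^{-\beta/d}$. As $\|f-g\|\le\operatorname{av}\omega_S+\operatorname{av}|d_S|$, (11) follows from (15).

On $\mathcal E$ we have $J(f_n^*)\le J(f)\le L$, so (11) applies to $f_n^*$. In all cases $\|f_n^*-f\|\le T+\|\varepsilon\|$. The complement of $\mathcal E$ thus contributes at most $5T/n+\sqrt{5/n}$ to the risk, and this proves (12). ∎

### 5.3 Proofs of Section 4

In this section $n$ is large and the auxiliary symbols are defined afresh. Put
$$z=n^\gamma,\qquad\delta=z^3n^{-\beta},\qquad M=\lceil n\rho^3z^{45}\rceil,\qquad\tau=M\delta,\qquad A=(z^{13}M\rho^2)^{1/4}.$$
We have $n^{1-\beta}\rho^2=z^{-1000}$, $(n\rho^2)^{-\beta}=\rho$ and $z\le n^{1/1500}$. Further,
$$\rho\le n^{-1/4},\qquad1\le n\rho^3\le n^{1/4},\qquad\tau\le2\rho z^{-952},\qquad A^4\le2n^{-1/4}z^{58}.\tag{18}$$
The assumption $\beta>1/2$ is what makes $\tau$ much smaller than $\rho$.

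A quantity is *negligible* if it is $O(n^{-k})$ for every $k$, uniformly in its arguments. We write $\doteq$ for equality up to a negligible term. Suppose a function has support of bounded length and $j$th derivative $O(\rho^{-j})$ for each $j$. By (18) and repeated integration by parts, its integral against $e^{2\pi ikx/\tau}$ is negligible for all integers $k\ne0$.

#### 5.3.1 The family $\mathcal P_n$

Take a density proportional to $e^{-\Psi}$, where $\Psi$ is even, infinitely differentiable, constant near zero and equal to $x^2$ for large $|x|$. After rescaling we obtain a density $p_0$ with $\int e^{\lambda x}p_0\le e^{\lambda^2/4}$. It equals a constant $c_0$ on $[-2\ell,2\ell]$ for some $0<\ell\le1/4$. Since $|\log(p_0(x-v)/p_0(x))|\le C|v|(1+|x|)$ for $|v|\le1$,
$$\int\frac{(p_0(x-v)-p_0(x))^2}{p_0(x)}\,dx\le Cv^2,\qquad|v|\le1.\tag{19}$$

Let $\psi\not\equiv0$ be infinitely differentiable, with support in $[0,1]$ and values in $[0,1]$. Its autocorrelation $q(t)=\int\psi(x)\psi(x+t)\,dx$ is even, bounded by one and zero outside $(-1,1)$.

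A *key* is an array $\theta=(\theta_{kl})$ of signs, indexed by $M<k\le2M$ and $0\le l<\lfloor\ell/\rho\rfloor$. Put
$$g_k(x)=\sum_l\theta_{kl}\psi(x/\rho-l),\qquad\xi_\theta(x)=M^{-1/2}\sum_kg_k(x)\cos(2\pi kx/\tau).$$
For two keys let $\Gamma_{kj}(\theta,\theta')=\rho\sum_l\theta_{kl}\theta'_{k,l+j}$, where undefined terms are omitted. Then $|\Gamma_{kj}|\le1/4$ and
$$\int g_k(x)g_k'(x+u)\,dx=\sum_j\Gamma_{kj}\,q(u/\rho-j),\tag{20}$$
where $g_k'$ belongs to the key $\theta'$. Define
$$\Omega(\theta,\theta')=\frac1M\sum_k\sum_{|j|\le1}\Gamma_{kj}^2\le1.$$

We claim that there is a set $\Theta$ of $H=\lceil\exp(n\rho^2z^{23})\rceil$ keys such that
$$\sup|\xi_\theta|\le2\log n,\qquad|\Gamma_{kj}(\theta,\theta)|\le\sqrt\rho\,\log n\quad(j\ne0),\tag{21}$$
$$\Omega(\theta,\theta')\le Cz^{-22}\quad(\theta\ne\theta').\tag{22}$$

Draw $2H$ keys independently and uniformly. For fixed $x$, $\xi_\theta(x)$ is a combination of independent signs whose squared coefficients sum to at most one, and $\xi_\theta$ has Lipschitz constant at most $n^2$. For fixed $k$ and $j\ne0$ the products $\theta_{kl}\theta_{k,l+j}$ are independent signs. By Hoeffding's inequality each key satisfies (21) with probability tending to one. By Markov's inequality, with probability tending to one at least $H$ of the keys do.

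For two independent keys and fixed $j$, the $\Gamma_{kj}$ are independent and $\mathbb E\exp(\Gamma_{kj}^2/(4\rho))\le\sqrt2$. Hence
$$\mathbb P\Big(\sum_k\Gamma_{kj}^2>4\rho(M+3\log H)\Big)\le H^{-3}.$$
A union bound gives $\Omega\le12\rho(1+3M^{-1}\log H)\le Cz^{-22}$ for all pairs of draws, with probability tending to one. As $\Omega(\theta,\theta)\ge\ell^2/4$, the draws are then distinct. This proves the claim.

On $[0,\ell]$ subtract from $\xi_\theta$ its $L^2$ projection onto the affine functions, which is negligible. Call the result $\tilde\xi_\theta$ and put
$$p_\theta=p_0+A\tilde\xi_\theta.$$
Since $A\log n\to0$, this is a bounded probability density with mean zero. Its moment generating function is at most
$$e^{\lambda^2/4}+CA(\log n)\lambda^2e^{|\lambda|}\le e^{\lambda^2/2}.$$
The family $\mathcal P_n$ consists of the laws with densities $p_\theta$, $\theta\in\Theta$.

#### 5.3.2 Proof of (13)

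Let $\theta$ be known. Put $h_k(y)=g_k(y)e^{2\pi iky/\tau}$ and $\Gamma=\rho\lfloor\ell/\rho\rfloor\ge\ell/2$. If $Y=v+\varepsilon$ and $u=v-s$, then (20) and (21) give
$$\mathbb E\,h_k(Y-s)=\frac A{2\sqrt M}\,e^{2\pi iku/\tau}\Big(\Gamma q(u/\rho)+O(\sqrt\rho\log n)\Big)$$
uniformly in $u$. The background $p_0$ and the other frequencies contribute negligible terms.

Define
$$F(y,y')=\frac4{A^2\Gamma^2}\operatorname{Re}\sum_kh_k(y)\overline{h_k(y')},\qquad\vartheta(t)=\frac1M\sum_k\cos(2\pi kt/\tau).$$
For independent observations $Y,Y'$ with means $v,v'$ we obtain
$$\mathbb E\,F(Y-s,Y'-s)=\vartheta(v-v')\,q\Big(\frac{v-s}\rho\Big)q\Big(\frac{v'-s}\rho\Big)+O(\sqrt\rho\log n).\tag{23}$$
Here $|\vartheta|\le1$ and $|1-\vartheta(t)|\le4\pi|t|/\delta$. Further $|F|\le CM/A^2$. As $p_\theta$ is bounded,
$$\mathbb E F^2\le CA^{-4}\sum_{k,k'}\Big|\int h_k\overline{h_{k'}}\Big|^2\le CM/A^4.$$

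Divide the design into dyadic intervals of $N$ points, where $N$ is the largest power of two not exceeding $\rho^{-2}z^{-2}$. Fix one interval and let $\bar Y$ and $\bar f$ be the means on it. Split it into $N/2$ adjacent pairs, and let $\hat F(s)$ be the average of $F(Y-s,Y'-s)$ over these pairs. With $\Delta=\rho z^2$, our estimate on the interval is
$$\hat f=\bar Y+\frac1{\rho\int q^2}\int_{-\Delta}^\Delta t\,\hat F(\bar Y+t)\,dt,\tag{24}$$
truncated to $[\bar Y-\Delta,\bar Y+\Delta]$.

We have $M\log n\le N$ and $M/(A^4N)\le2z^{-11}$, and $\hat F$ has Lipschitz constant at most $n^2$. Apply Bernstein's inequality on a grid of values of $s$. With probability at least $1-n^{-2}$, both of the following hold:

* $|\bar Y-\bar f|\le\Delta/4$;
* for all $|s-\bar f|\le2\Delta$, $\hat F(s)$ is within $Cz^{-5}$ of the average of the main terms in (23).

On this event truncation does not increase $|\hat f-\bar f|$. Replacing $\hat F$ in (24) by the average of the main terms costs at most $C\Delta^2z^{-5}/\rho=C\rho/z$. The second term of (24) then becomes the average over pairs of
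$$E(v,v')=\frac{\vartheta(v-v')}{\rho\int q^2}\int_{-\Delta}^\Delta t\,q\Big(\frac{v-\bar Y-t}\rho\Big)q\Big(\frac{v'-\bar Y-t}\rho\Big)dt.$$

By the Cauchy–Schwarz inequality $|E|\le\Delta$. If $|v-\bar f|\le\Delta/2$, the range of integration contains the support of the first factor $q$. Since $q$ is even and Lipschitz and $\delta\le\rho$, we then have $|E-(v-\bar Y)|\le C\Delta|v-v'|/\delta$. If $|v-\bar f|>\Delta/2$, then $|\bar Y+E-\bar f|\le2\Delta\le4|v-\bar f|$. In both cases
$$|\bar Y+E(v,v')-\bar f|\le4|v-\bar f|+C\Delta|v-v'|/\delta.$$

Because of the truncation, the exceptional event contributes $O(1/n)$ to the risk. Average over pairs and intervals, and use (7) together with $D_1(f,G)\le Ln^{1-\beta}$. The risk is at most
$$C\Big((N/n)^\beta+\Delta n^{-\beta}/\delta+\rho/z+1/n\Big)\le C\rho/z.\qquad∎$$

#### 5.3.3 Proof of (14)

*The prior.* Let $2^{j_1}<2^{j_2}<2^{j_3}$ be the largest powers of two not exceeding $z^8$, $\rho^{-2}z^{-22}$ and $\rho^{-2}$ respectively. Put $\sigma_j=(2^j/n)^\beta/(\log n)^2$. Choose $\theta$ uniformly from $\Theta$ and, independently,
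$$f=\kappa\rho\sum_{|I|=2^{j_3}}\chi_I1_I+\sum_{j=j_1}^{j_3}\sigma_j\sum_{|I|=2^j}U_I1_I.$$
The sums run over dyadic intervals. The $\chi_I$ are fair coins with values $0$ and $1$. The $U_I$ have a fixed infinitely differentiable density supported in $[-1,1]$, and all the variables are independent. The small constant $\kappa\le1/4$ is fixed below.

The second sum is $o(\rho)$ uniformly, so $|f|\le2\kappa\rho$. By (8), $J(f)\le2c_1\kappa+o(1)\le L$ if $\kappa$ is small.

*Second moments.* For two keys define
$$t_j(u)=\frac1{2M}\sum_k\Gamma_{kj}\cos(2\pi ku/\tau),\qquad X(u)=\sum_{|j|\le1}q(u/\rho-j)\,t_j(u).$$
By (20), $\int\tilde\xi_\theta(x)\tilde\xi_{\theta'}(x+u)\,dx\doteq X(u)$ for $|u|\le\rho$. Moreover
$$X^2\le\Phi:=3\sum_{|j|\le1}t_j^2\le1.$$
The function $\Phi$ has period $\tau$, and its mean over a period is at most $\Omega/M$.

Let $|v|,|v'|\le2\kappa\rho$. The background is constant wherever a shifted $\tilde\xi$ is non-zero, and $\int\tilde\xi=0$. With (19) and the Cauchy–Schwarz inequality this gives
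$$\int\frac{p_\theta(x-v)p_{\theta'}(x-v')}{p_0(x)}\,dx\le\exp\Big(C\kappa^2\rho^2+n^{-2}+\frac{A^2}{c_0}X(v-v')\Big).\tag{25}$$

Take a dyadic interval $I$ with $2^j$ points, $j_1\le j\le j_3$. Condition on the total contribution $v$ of the coin and of the $U_{I'}$ with $I'\supsetneq I$. Let $\Lambda_{\theta,v}$ be the resulting density of $Y|_I$ with respect to the product law with density $p_0^{\otimes I}$. Inner products refer to this law. By (25),
$$\langle\Lambda_{\theta,v},\Lambda_{\theta',v'}\rangle\le e^{C\kappa^2+1/n}\,m_j(v-v').\tag{26}$$
Here, with independent copies $U,U'$ of $U_I$ and $\lambda=2^{j_1}A^2/c_0\le1$,
$$m_{j_1}(u)=\mathbb E\exp\big(\lambda X(u+\sigma_{j_1}(U-U'))\big),\qquad m_j(u)=\mathbb E\big[m_{j-1}(u+\sigma_j(U-U'))^2\big].$$

All frequencies in the $t_j$ are at least $1/\delta$, and $\sigma_{j_1}/\delta\ge z^{1/2}$. Integration by parts shows that $\mathbb E X(u+\sigma_{j_1}(U-U'))$ is negligible. As $e^t\le1+t+t^2$ for $|t|\le1$, we get $m_j\le1+x_j$, where
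$$x_{j_1}(u)=n^{-2}+\lambda^2\,\mathbb E\,\Phi(u+\sigma_{j_1}(U-U')),\qquad1+x_j(u)=\mathbb E\big[(1+x_{j-1}(u+\sigma_j(U-U')))^2\big].$$

Each $x_j$ is the convolution of a non-negative function of period $\tau$ with a density which is bounded by $C/\sigma_j$ and supported in an interval of length $4\sigma_j$. So its mean $\alpha_j$ over a period and its supremum $s_j$ satisfy
$$s_j\le C\alpha_j(1+\tau/\sigma_j),\qquad\alpha_j\le(2+s_{j-1})\alpha_{j-1}.$$

Let $j_*$ be $j_2$ or $j_3$, so that $\sigma_{j_*}\ge\tau$ by (18). Put
$$\alpha=2^{j_*-j_1}\alpha_{j_1}\le1/n+C\,2^{j_*}\rho^2z^{21}\,\Omega(\theta,\theta').$$
We have $\alpha\le C/z$ in two cases: when $j_*=j_2$, and, by (22), when $j_*=j_3$ and $\theta\ne\theta'$.

In these cases we argue by induction on $j\le j_*$. If $\sum_{i<j}s_i\le1$, then $\alpha_j\le2\cdot2^{j-j_*}\alpha$. Since $\tau/\sigma_j\le2^{\beta(j_*-j)}\le2^{j_*-j}$, it follows that $s_j\le C\alpha\le C/z$, with $C$ independent of $j$. There are only $O(\log n)$ levels, so the induction continues up to $j_*$. Thus
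$$\sup m_{j_2}\le1+C/z\ \text{ for all }\theta,\theta',\qquad\sup m_{j_3}\le1+C/z\ \text{ for }\theta\ne\theta'.\tag{27}$$
For $\theta=\theta'$ we also have the crude bound
$$\sup m_{j_3}\le(1+n^{-2}+\lambda^2)^{2^{j_3-j_1}}\le\exp(Cz^{21}M)=H^{o(1)}.\tag{28}$$

*The key is not learned.* Given $\theta$, the coins and the $U_I$ with $|I|>2^{j_2}$, the data on the intervals of $2^{j_2}$ points are independent. By (26) and (27), the Kullback–Leibler divergence of each from the background product law is at most $\log\langle\Lambda_{\theta,v},\Lambda_{\theta,v}\rangle\le C$. By convexity, the mutual information between $\theta$ and $Y$ is at most
$$Cn2^{-j_2}\le Cn\rho^2z^{22}\le C(\log H)/z.$$

Fix an interval $I$ of $2^{j_3}$ points, and let $\pi$ be the posterior law of $\theta$ given the data outside $I$. Call a key heavy if $\pi(\theta)>H^{-1/2}$, and let $h$ be the posterior mass of the heavy keys. There are at most $H^{1/2}$ of them, so the divergence of $\pi$ from the uniform law is at least $\frac h2\log H-\log2$. The expectation of this divergence is at most the mutual information. Hence $\mathbb Eh=o(1)$.

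*The coin is not learned.* Given $\chi_I$ and the data outside $I$, the density of $Y|_I$ is
$$\Lambda=\sum_\theta\pi(\theta)\Lambda_{\theta,\kappa\rho\chi_I}.$$
Let $\Lambda^\circ$ be the same sum without the heavy keys. Its integral is $1-h$. Using (27) for distinct keys and (28) for equal keys,
$$\langle\Lambda^\circ,\Lambda^\circ\rangle\le e^{C\kappa^2+1/n}\big(1+C/z+H^{-1/2+o(1)}\big)=e^{C\kappa^2}+o(1).$$
Therefore the $L^1$ distance between $\Lambda$ and $1$ is at most
$$h+\big(e^{C\kappa^2}-1+2h+o(1)\big)^{1/2}.$$
For small $\kappa$ its expectation is at most $1/4$, for both values of $\chi_I$. The two conditional laws of $Y$ given $\chi_I$ are thus within total variation distance $1/4$. Every guess of $\chi_I$ is wrong with probability at least $3/8$.

Given $\hat f$, guess $\chi_I=1$ if the mean of $\hat f$ on $I$ exceeds $\kappa\rho/2$. A wrong guess implies a mean absolute error of at least $\kappa\rho/3$ on $I$. The proportion of wrong guesses has expectation at least $3/8$, so it is at least $1/4$ with probability at least $1/6$. On that event $\|\hat f-f\|\ge\kappa\rho/12$. This holds on average over the prior, and hence for some $\theta\in\Theta$ and some $f$ with $J(f)\le L$. ∎
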